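# Personalized Federated Conformal Prediction with Conditional Coverage Free of Estimation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing bounds on the test-conditional coverage of personalized federated conformal prediction contain the errors of estimating the target distribution, the source distribution and their density ratio. We construct prediction sets whose conditional coverage error depends only on the approximation error of a chosen model. Marginal coverage is exact for every agent. For log-linear models of heterogeneity, conditional miscoverage satisfies an assumption-free Kullback–Leibler oracle inequality with no remainder term and an asymptotically optimal constant. A second construction gives a pointwise total variation bound over an infinite-dimensional class of density ratios. Both sets are close to the oracle set whenever the model is accurate and the sample is large relative to its complexity.

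## 1 Introduction

Hospitals that train a model together still need prediction sets that are reliable for their own population and for the patient at hand. Conformal prediction [2] meets the first need by guaranteeing marginal coverage $1-\alpha$. The second concerns the **test-conditional miscoverage**

$$\mathrm{mis}(x)=\mathbb P\big(Y_{n+1}\notin\widehat C(X_{n+1})\mid X_{n+1}=x\big).$$

No informative method has $\mathrm{mis}(x)\equiv\alpha$ under all distributions [3]. The question is what the gap has to depend on.

Min, Zhang, Peng and Zou [1] introduced personalized federated conformal prediction (PFCP). It combines a target-only estimate $\widehat F$ of the conditional score distribution, an estimate $\widehat F_{\rm mix}$ for the pooled sources, and a density ratio estimate $\widehat r$. Their Lemma 2.6 bounds $|\mathrm{mis}(x)-\alpha|$ by a calibration term plus the total variation error $\delta_1(x;\widehat F_{\rm agg})$ of the combination. Their main result, Theorem 2.8, is

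$$2\delta_1(x;\widehat F_{\rm agg})\le\frac{2\delta_1(x;\widehat F)+\widetilde\delta(x;\widehat r)+|\widehat r(x)-r(x)|+L_2(x;\widehat r)\,\delta_2(x;\widehat F_{\rm mix})}{1+\widehat r(x)}.\tag{1}$$

The numerator contains the target-only error, two ratio errors and the source error. The first three are limited by the small target sample. The first is also intrinsic to PFCP: with exact ratio and source estimates, $\widehat F_{\rm agg}-F=(\widehat F-F)/\{1+r(x)\}$. We change the calibration step so that unknown parameters are conditioned out and never estimated.

**Problem formulation.** There are $K+1$ agents with distributions $P_k$. We condition on all pretraining, federated or local. A set $\mathcal A$ of agents takes part in calibration. Agent $k\in\mathcal A$ has $m_k\ge2$ fresh i.i.d. pairs from $P_k$, independent across agents. Put $N=\sum_{k\in\mathcal A}m_k$ and $\pi_k=m_k/N$. An agent that needs a prediction replaces its last pair by the test pair, which leaves the joint law of the $N$ pairs unchanged. The setting of [1] is the *single-target case* $\mathcal A=\{K+1\}$, $m_{K+1}=n+1$, where the sources contribute through pretraining.

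**Contributions.**

- Theorem 2.4 bounds the average conditional coverage error by the approximation error of a log-linear model, with no term for its dimension or the sample size. The theorem also bounds the distance to the oracle set.
- Theorem 2.5 is a pointwise total variation bound, like (1), with an infimum over all reweightings of the score. For factorizable ratios it removes the first three terms of (1), and no remainder depending on $n$ is left (Corollary 3.1).
- Proposition 2.6 shows that the leading constant of Theorem 2.4, its complexity term up to a logarithm, and the order of the overlap factor in Theorem 2.5 cannot be improved.

**Related work.** The closest successor of [1] is enhanced localized conformal prediction [4]. Its Theorem 2 retains a ratio estimation error, a smoothing bias and a sampling error. For scores transformed by a fitted conditional distribution $\widehat F$, as in [1, 8], Laplante [5, Theorem 2 and Corollary 1] bounds the coverage gap at $x$ by the Kolmogorov error of $\widehat F$ at $x$ plus its mean. He bounds the mean squared gap by $2\,\mathbb E\,\mathrm{KL}(F\|\widehat F)$. The analyses in [6, 7] also contain estimation or sampling terms. Our bounds replace the fitted model by the best member of a class. Gibbs, Cherian and Candès [9] obtain exact coverage under a finite-dimensional class of covariate reweightings, which controls finitely many averages of $\mathrm{mis}(x)$. Vejling et al. [10] treat personalized marginal and calibration-conditional coverage.

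Several ingredients are known. Prediction by conditioning on a sufficient statistic goes back to Faulkenberry [11]; see also Hoff [12]. The transform in Section 2.2 is the conditional probability integral transform [13], which also underlies Vovk's on-line compression models [14]. Under misspecification, the usual argument for such conditional methods compares the laws of entire samples, as in [15], and would lose a factor $\sqrt N$ here. We avoid that loss by ranking the transformed scores and applying the permanent inequality of Bristiel and Caputo [17], which sharpens [16]. Our affinity calculation follows the method of [18].

Ratios of the form $a(x)b(s)$ are known as factorizable joint shift [19], and Liang and Qin [20] eliminate such factors by conditioning. Rejection sampling was used for prediction sets in [21]. The proof of Theorem 2.5 borrows the min-wise coupling of [22] and the distance to instability of [23].

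## 2 Methodology

Fix $\alpha\in(0,1)$. Agent $k$ has a pretrained score $s_k(x,y)$ whose true conditional law $F_k(\cdot\mid x)$ is arbitrary. It also has a pretrained conditional Lebesgue density $g_k(s\mid x)$, for example that of $\widehat F_{\rm mix}$ or $\widehat F_{\rm agg}$. The oracle set is

$$C_k^*(x)=\{y:s_k(x,y)\le F_k^{-1}(1-\alpha\mid x)\}.$$

We write $(X,Y)$ for the test pair, $\mathrm{mis}_k$ for the test-conditional miscoverage of agent $k$, and $\mathrm{kl}(a\|b)$ for the divergence between Bernoulli laws. We identify densities with their laws and drop $k$ in the single-target case.

### 2.1 Calibration by ranks

Both constructions take a trial label $y$ and assign a *pivot* in $[0,1]$ to each of $m$ points of the target agent, including the test point. Let $R^y$ be the increasing rank of the test pivot among them, with ties broken at random. Draw $U\sim\mathrm{Unif}[0,1]$ and set

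$$\ell=\lfloor(1-\alpha)m+U\rfloor,\qquad\widehat C(X)=\{y:R^y\le\ell\}.\tag{2}$$

The same auxiliary randomness is used for all $y$. Note that $0\le\ell\le m$ and $\mathbb E\ell=(1-\alpha)m$.

### 2.2 Federated pivots

Choose bounded integer-valued features $\phi_k(x,s)\in\mathbb Z^p$. Bounded real features can be scaled and rounded to any precision. The working model is

$$q_{k,\theta}(s\mid x)\propto g_k(s\mid x)\exp\{\theta^\top\phi_k(x,s)\},\qquad\theta\in\mathbb R^p.$$

A coordinate may be shared by all agents, or private to one agent and zero for the others. Covariate distributions are not modelled.

Step 1. Order the agents uniformly at random, and likewise the points within each agent. This lists the points as $(X_t,S_t)$, $t\in[N]$. Write $g^{(t)}(s)$ and $\phi^{(t)}(s)$ for $g_k(s\mid X_t)$ and $\phi_k(X_t,s)$, where $k$ owns point $t$.

Step 2. Starting from $T_0=0$ and $w_0(\tau)=\mathbb 1(\tau=0)$, compute

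$$T_t=T_{t-1}+\phi^{(t)}(S_t),\qquad w_t(\tau)=\int g^{(t)}(s)\,w_{t-1}\big(\tau-\phi^{(t)}(s)\big)\,ds.$$

Step 3. Define

$$\widetilde g_t(s)=\frac{g^{(t)}(s)\,w_{t-1}\big(T_t-\phi^{(t)}(s)\big)}{w_t(T_t)},\qquad V_t=\int_{-\infty}^{S_t}\widetilde g_t(s)\,ds,$$

with $\widetilde g_t=g^{(t)}$ if $w_t(T_t)=0$.

Step 4. Agent $k$ applies (2) to its own $m_k$ pivots. Call the result $\widehat C_k^{\rm FP}$.

**Remark 2.1.** An agent needs only the pair $(T_t,w_t)$ left by its predecessor. This message does not depend on the agent's test point or trial label. One pass through the network therefore serves all later predictions.

### 2.3 Reservoir pivots

The second construction is for the single-target case with $n\ge2$. It needs a condition on the pretrained density, and none on the data distribution.

**Assumption 1.** There are a function $g_0$ and $\kappa\ge1$ such that $g_0(s)\le g(s\mid x)\le\kappa g_0(s)$ for all $x,s$.

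The working model is now

$$\mathcal G=\Big\{q:\ q(s\mid x)\propto g(s\mid x)b(s),\ \ b\ge0,\ \ 0<\textstyle\int g_0b<\infty\Big\}.$$

The function $b$ need not be smooth or bounded. Put $u(x,s)=g_0(s)/g(s\mid x)$ and $v(x,s)=g(s\mid x)/\{\kappa g_0(s)\}$, with $u=v=1$ where $g_0=0$. Both lie in $[1/\kappa,1]$. Let $n_0=\lfloor n/2\rfloor$ and $n_1=n+1-n_0$.

Step 1. For each $i\le n_0$ independently, put the item $(i,S_i)$ in a reservoir with probability $u(X_i,S_i)$.

Step 2. Visit $i=n_0+1,\dots,n+1$ in uniformly random order. At the visit to $i$, mark each reservoir item $(j,s)$ independently with probability $v(X_i,s)$. Let $A_i$ consist of the marked items and $(i,S_i)$. With $\xi_i\sim\mathrm{Unif}[0,1]$, set

$$V_i=\frac{\#\{(j,s)\in A_i:s<S_i\}+\xi_i}{|A_i|}.$$

Then add $(i,S_i)$ to the reservoir and delete a uniformly chosen member of $A_i$.

Step 3. Apply (2) to these $n_1$ pivots. Call the result $\widehat C^{\rm RP}$.

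The cost is $O(n^2)$ per trial label. The insertion and deletion make the pivots independent under the model, although they share one reservoir.

### 2.4 Theoretical Analysis

Probabilities are over the calibration data, the test pair and the auxiliary randomness.

**Theorem 2.2** (Marginal Validity). *For all data distributions, each $\widehat C_k^{\rm FP}$ and $\widehat C^{\rm RP}$ have marginal coverage exactly $1-\alpha$.*

**Lemma 2.3.** *Fix all covariates. If the scores are independent and follow the densities $q_{k,\theta}$ for some $\theta$, the federated pivots are i.i.d. uniform. If they are independent and follow some $q\in\mathcal G$, the reservoir pivots are i.i.d. uniform.*

Under either model, conditional coverage is therefore exact at every $x$. The main theorem covers arbitrary distributions. Define the approximation error

$$\mathcal K=\inf_\theta\mathcal K(\theta),\qquad\mathcal K(\theta)=\sum_{k\in\mathcal A}\pi_k\,\mathbb E_{X\sim P_k}\mathrm{KL}\big(F_k(\cdot\mid X)\,\|\,q_{k,\theta}(\cdot\mid X)\big).$$

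Let $\mathcal T$ be the finite set of values that $T_N$ can take, and put $\Lambda=N^{-1}\log|\mathcal T|$. For features in $\{0,\dots,B\}^p$ we have $\Lambda\le p\log(NB+1)/N$. Finally let $c_m=m\log m/\log(m!)$ and $c=\max_kc_{m_k}$. Then $c_m\le2$ and $c_m\to1$.

**Theorem 2.4** (Oracle Inequality). *For all distributions $P_k$, pretrained densities and features, the sets $\widehat C_k^{\rm FP}$ satisfy*

$$2\sum_k\pi_k\,\mathbb E\{\mathrm{mis}_k(X)-\alpha\}^2\ \le\ \sum_k\pi_k\,\mathbb E\,\mathrm{kl}\big(\mathrm{mis}_k(X)\,\|\,\alpha\big)\ \le\ c\,\mathcal K,\tag{3}$$

$$\sum_k\pi_k\,\mathbb P\big(Y\in\widehat C_k^{\rm FP}(X)\,\triangle\,C_k^*(X)\big)\ \le\ 10\sqrt{\mathcal K}+4\sqrt\Lambda+\sqrt{|\mathcal A|/N}.\tag{4}$$

In the single-target case, taking $\theta=0$ gives a bound of the form in [5] for any fitted density $g$, including that of PFCP. Adding features can only decrease the right side of (3). Their cost appears only in (4). That inequality rules out trivial sets, and it also bounds the mean absolute coverage error given both $X$ and the calibration data.

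For the pointwise result, write $\delta_1(x;q)=d_{\rm TV}(q(\cdot\mid x),F(\cdot\mid x))$ as in (1).

**Theorem 2.5** (Pointwise Oracle Inequality). *There is a universal constant $C$ such that, under Assumption 1, for every distribution, every $n\ge2$ and every $x$, the set $\widehat C^{\rm RP}$ satisfies*

$$|\mathrm{mis}(x)-\alpha|\le\mathcal E(x):=\inf_{q\in\mathcal G}\big\{\delta_1(x;q)+C\kappa^2\,\mathbb E\,\delta_1(X;q)\big\}.\tag{5}$$

*If $F(\cdot\mid x)$ is continuous, then also*

$$\mathbb P\big(Y\in\widehat C^{\rm RP}(x)\,\triangle\,C^*(x)\mid X=x\big)\le2\mathcal E(x)+C\kappa/\sqrt n.\tag{6}$$

**Proposition 2.6** (Sharpness). *Consider the single-target case with $s(x,y)=y$ and arbitrary, possibly randomized, methods $\widehat C_n$.*

*(a) Let $X$ and $g(\cdot\mid x)$ be uniform on $[0,1]$, with any features. Suppose $\mathbb P(Y\in\widehat C_n\triangle C^*)\to0$ when $F=g$. If $\mathbb E\,\mathrm{kl}(\mathrm{mis}(X)\|\alpha)\le c'\mathcal K$ for all large $n$ and all $F$, then $c'\ge1$.*

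*(b) For $1\le p\le n$ there are $g$ and $p$ binary features such that every method has $\mathbb P(Y\in\widehat C_n\triangle C^*)\ge\alpha(1-\alpha)\sqrt{p/n}/64$ under some distribution with $\mathcal K=0$.*

*(c) For each $\kappa$ there is a $g$ satisfying Assumption 1 with the following property. Suppose $\mathbb P(Y\in\widehat C_n\triangle C^*\mid X=x)\to0$ uniformly over $x$, covariate laws and $F\in\mathcal G$. If (5) holds for all large $n$ and all distributions with $c'$ in place of $C\kappa^2$, then $c'\ge\alpha\kappa^2$.*

## 3 Applications

### 3.1 The setting of PFCP

Write the target density as $f(s\mid x)=f_{\rm mix}(s\mid x)r(s\mid x)$, and suppose $0<r(s\mid x)\le L(x)$. Assumption 2 of [1] provides such an upper bound, with $L=L_0L_K$. Take $g\propto\widehat f_{\rm mix}\,\widehat r$, where $\widehat r>0$ is any bounded pretrained ratio; $\widehat r\equiv1$ is allowed. Let $\delta_{\rm mix}(x)$ and $\mathrm{KL}_{\rm mix}(x)$ denote $d_{\rm TV}(f_{\rm mix},\widehat f_{\rm mix})$ and $\mathrm{KL}(f_{\rm mix}\|\widehat f_{\rm mix})$ at $x$.

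**Corollary 3.1.** *(a) Suppose $|\log\{r(s\mid x)/\widehat r(x,s)\}-a(x)-\theta^\top\phi(x,s)|\le\eta$ for some $\theta$ and some function $a$. Then $\widehat C^{\rm FP}$ satisfies*

$$\big[\mathbb E\{\mathrm{mis}(X)-\alpha\}^2\big]^{1/2}\le\big[\mathbb E\,L(X)\,\mathrm{KL}_{\rm mix}(X)\big]^{1/2}+\eta/\sqrt2.$$

*(b) Suppose $r(s\mid x)/\widehat r(x,s)=a(x)b(s)$ for some functions $a,b$, and Assumption 1 holds. Then $\widehat C^{\rm RP}$ satisfies*

$$|\mathrm{mis}(x)-\alpha|\le L(x)\delta_{\rm mix}(x)+C\kappa^2\,\mathbb E\,L(X)\delta_{\rm mix}(X).$$

Of the four estimation errors in (1), only the source error remains. With $\widehat r\equiv1$, part (b) covers covariate shift, an arbitrary reweighting of the score, and both together. In particular it covers the ratio model behind linear logistic regression on $(x,s)$. For bounded $L$ and $\kappa$, the bound vanishes as the source estimate improves, even with $n$ fixed.

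Theorem 2.4 also guards against negative transfer. Let $\widehat f_1,\dots,\widehat f_p$ be pretrained densities with $\log(\widehat f_j/g)$ bounded, one of them target-only. With features $\lfloor B\log(\widehat f_j/g)\rfloor$, Lemma A.1(b) gives

$$\sqrt{\mathcal K}\le\min_j\{\mathbb E\,\mathrm{KL}(F\|\widehat f_j)\}^{1/2}+1/B.$$

### 3.2 Smooth shared and personal effects

When the sources take part in calibration, their estimation error disappears from (3) as well. Let $(x,s)\in[0,1]^{d+1}$ and $m_k=m$, with arbitrary covariate laws. Suppose $F_k$ has density proportional to $g_k\exp(h+h_k)$. Here $h$ lies in a fixed $\beta$-Hölder ball and each $h_k$ lies in a fixed $\gamma$-Hölder ball.

**Corollary 3.2.** *Let $p_0\le N$ and $p_1\le m$ be $(d+1)$-th powers of positive integers, and put $\eta=p_0^{-\beta/(d+1)}+p_1^{-\gamma/(d+1)}$. There are features for which*

$$\Big[\sum_k\pi_k\,\mathbb E\{\mathrm{mis}_k(X)-\alpha\}^2\Big]^{1/2}=O(\eta),$$

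*and the left side of (4) is $O\big(\eta+\sqrt{p_0\log N/N}+\sqrt{p_1\log m/m}\big)$. The constants depend only on $d$ and the two balls.*

For $p_0\asymp N/\log^2N$ and $p_1\asymp m/\log^2m$, the sets converge to the oracle sets as $m\to\infty$. Their conditional coverage error is of order

$$(\log^2N/N)^{\beta/(d+1)}+(\log^2m/m)^{\gamma/(d+1)}.$$

The usual exponents for estimating the two components are $\beta/(2\beta+d+1)$ and $\gamma/(2\gamma+d+1)$. Those stay below $1/2$, whereas ours grow without bound with the smoothness.

## 4 Conclusion

Learning how agents differ need not cost anything in test-conditional coverage. Conditioning out the unknown parameters and calibrating by ranks preserves exact marginal validity and leaves only approximation error. The cost of learning is paid in the distance to the oracle set, where it is unavoidable.

## A Technical Appendices

### A.1 Proofs

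We use Pinsker's inequality and the Donsker–Varadhan inequality

$$\mathbb E_{\mathbb P}W\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^W.\tag{7}$$

Throughout, the trial label is the true test label.

#### A.1.1 Proof of Theorem 2.2

The $m$ points ranked in (2) are i.i.d., are processed in uniformly random order, and have their ties broken at random. These points together with their ranks are therefore exchangeable. Hence the test rank is uniform on $[m]$. It is independent of $\ell$, so the coverage is $\mathbb E\ell/m=1-\alpha$. ∎

#### A.1.2 Proof of Lemma 2.3

**Federated pivots.** Condition on the order. Let $q_t\propto g^{(t)}e^{\theta^\top\phi^{(t)}}$ be the density of $S_t$, and let $\mathbb Q=\bigotimes_tq_t$. By construction, $w_t$ is the mass function of $T_t$ when $\theta=0$. Under $\mathbb Q$, the pair $(S_t,T_t)$ thus has joint density proportional to

$$g^{(t)}(s)\,w_{t-1}\big(\tau-\phi^{(t)}(s)\big)\,e^{\theta^\top\tau},$$

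and it is independent of the later scores.

Put $\mathcal F_t=\sigma(T_t,S_{t+1},\dots,S_N)$, so that $\mathcal F_t\subseteq\mathcal F_{t-1}$. Given $\mathcal F_t$, the score $S_t$ has density $\widetilde g_t$. Hence $V_t$ is uniform and independent of $\mathcal F_t$. Since $V_{t+1},\dots,V_N$ are $\mathcal F_t$-measurable, the pivots are i.i.d. uniform.

**Reservoir pivots.** Let $\nu$ be the density proportional to $g_0b$. As functions of $s$,

$$q(s\mid x)u(x,s)\propto\nu(s),\qquad\nu(s)v(x,s)\propto q(s\mid x).\tag{8}$$

Condition on the visiting order and on the reservoir size, which is constant after Step 1. We show by induction that, between visits, the reservoir scores listed in random order are i.i.d. from $\nu$ and independent of the pivots already produced. By (8), this holds before the first visit.

At the visit to $i$, condition on the earlier pivots, on which positions of the list are marked, and on the unmarked scores. By (8), the marked scores are i.i.d. from $q(\cdot\mid X_i)$. The score $S_i$ is an independent draw from the same density. Given the unordered scores in $A_i$, the rank of $S_i$ is uniform, so $V_i$ is uniform.

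The deleted score is uniform among these scores, independently of that rank. So $V_i$ is independent of the unordered surviving scores. In random order, the survivors are $|A_i|-1$ i.i.d. draws from $q(\cdot\mid X_i)$. Placing them in the marked positions restores the conditional law of the list. Thus the earlier pivots, $V_i$ and the new list are independent, which completes the induction. ∎

#### A.1.3 Proof of Theorem 2.4

Fix $\theta$ with $\mathcal K(\theta)<\infty$. It suffices to prove both bounds with $\mathcal K(\theta)$ in place of $\mathcal K$. Given all covariates $\mathbf X$, let $\mathbb P_{\mathbf X}$ be the true law of the scores and $\mathbb Q$ their law under $\theta$. Both are product measures, so $D_{\mathbf X}=\mathrm{KL}(\mathbb P_{\mathbf X}\|\mathbb Q)$ satisfies

$$\mathbb ED_{\mathbf X}=N\mathcal K(\theta).$$

**Part 1: proof of (3).** Bristiel and Caputo [17, Corollary 1.14] prove that every nonnegative $m\times m$ matrix satisfies

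$$\mathrm{perm}(a)\le\prod_{i=1}^m\Big(\sum_{j=1}^ma_{ij}^{c_m}\Big)^{1/c_m}.$$

Let $\rho$ be a law on permutations $\sigma$ of $[m]$, and let $\rho_i$ be the law of $\sigma_i$. Take $a_{ij}=\rho_i(j)^{1/c_m}$, so that $\mathrm{perm}(a)\le1$. Put $W(\sigma)=c_m^{-1}\sum_i\log\{m\rho_i(\sigma_i)\}$. Because $m^{m/c_m}=m!$, the mean of $e^W$ under the uniform law equals $\mathrm{perm}(a)$. So (7) gives

$$\sum_{i=1}^m\mathrm{KL}(\rho_i\|\mathrm{Unif})\le c_m\,\mathrm{KL}(\rho\|\mathrm{Unif}).\tag{9}$$

Let $R_k=(R_{k,i})_{i\le m_k}$ be the ranks of the pivots of agent $k$, indexed by the original labels of its points. By Lemma 2.3, the $R_k$ are independent uniform permutations under $\mathbb Q$. Data processing and superadditivity of divergence from a product measure give

$$\sum_k\mathrm{KL}\big(\mathrm{law}(R_k\mid\mathbf X)\,\|\,\mathrm{Unif}\big)\le D_{\mathbf X}.$$

A uniform rank exceeds the independent threshold $\ell_k$ of agent $k$ with probability $\alpha$. By (9) and data processing again,

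$$\sum_k\sum_{i=1}^{m_k}\mathrm{kl}\big(\mathbb P(R_{k,i}>\ell_k\mid\mathbf X)\,\|\,\alpha\big)\le c\,D_{\mathbf X}.$$

Take expectations. By exchangeability, the $m_k$ terms of agent $k$ have the same mean. By Jensen's inequality given the test covariate, this mean is at least $\mathbb E\,\mathrm{kl}(\mathrm{mis}_k(X)\|\alpha)$. Dividing by $N$ proves the second inequality in (3). The first is Pinsker's inequality.

**Part 2: the densities $\widetilde g_t$ are close to $q_t$.** Condition on $\mathbf X$ and the order, and use the notation of Section A.1.2. Define the $\mathcal F_t$-measurable variables

$$H_t=\int\sqrt{\widetilde g_tq_t}>0,\qquad\Delta_t=d_{\rm TV}(\widetilde g_t,q_t).$$

Then $\Delta_t^2\le1-H_t^2\le-2\log H_t$. Let $\varpi$ be the mass function of $T_N$ under $\mathbb Q$. Telescoping gives, $\mathbb Q$-almost surely,

$$\prod_t\widetilde g_t(S_t)=\frac{\prod_tg^{(t)}(S_t)}{w_N(T_N)}=\frac{\prod_tq_t(S_t)}{\varpi(T_N)}.$$

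The variable $M_t=H_t^{-1}\{q_t(S_t)/\widetilde g_t(S_t)\}^{1/2}$ is $\mathcal F_{t-1}$-measurable, and $\mathbb E_{\mathbb Q}(M_t\mid\mathcal F_t)=1$. Hence $\prod_tM_t=\varpi(T_N)^{1/2}\prod_tH_t^{-1}$ has mean one given $T_N$. It follows that

$$\mathbb E_{\mathbb Q}\exp\Big(\tfrac12\sum_t\Delta_t^2\Big)\le\mathbb E_{\mathbb Q}\prod_tH_t^{-1}=\sum_\tau\varpi(\tau)^{1/2}\le|\mathcal T|^{1/2}.$$

Apply (7), average over $\mathbf X$ and the order, and use the Cauchy–Schwarz inequality. Under the true law,

$$N^{-1}\,\mathbb E\sum_t\Delta_t\le\sqrt{2\mathcal K(\theta)+\Lambda}.\tag{10}$$

**Part 3: proof of (4).** We may assume $\mathcal K(\theta)\le1$. Let $z_t$ and $z_t^*$ be the $(1-\alpha)$-quantiles of $q_t$ and of the true conditional law of $S_t$. Put

$$I_t=\big|\mathbb 1(V_t\le1-\alpha)-\mathbb 1(S_t\le z_t)\big|.$$

Given $\mathcal F_t$, both events are lower half-lines in $S_t$. Therefore

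$$\mathbb E_{\mathbb Q}(I_t\mid\mathcal F_t)=\Big|1-\alpha-\int_{-\infty}^{z_t}\widetilde g_t\Big|\le\Delta_t,$$

and so $\mathbb E_{\mathbb Q}(e^{I_t}\mid\mathcal F_t)\le e^{2\Delta_t}$. Since $I_t$ is $\mathcal F_{t-1}$-measurable, successive conditioning gives $\mathbb E_{\mathbb Q}\exp\sum_t(I_t-2\Delta_t)\le1$. By (7) and (10),

$$N^{-1}\,\mathbb E\sum_tI_t\le2\sqrt{2\mathcal K(\theta)+\Lambda}+\mathcal K(\theta).\tag{11}$$

Because $\mathcal K(\theta)<\infty$, the true conditional laws are almost surely continuous. Given $\mathbf X$ and the order, the events $\{S_t\le z_t\}$ and $\{S_t\le z_t^*\}$ thus disagree with probability $|\mathbb P_{\mathbf X}(S_t\le z_t)-(1-\alpha)|$. By Pinsker's and Jensen's inequalities, the mean of this probability, averaged over $t$, is at most $\sqrt{\mathcal K(\theta)/2}$.

Among the points of agent $k$, let $O_k^*$ be those with $S_t\le z_t^*$, let $O_k^V$ be those with $V_t\le1-\alpha$, and let $O_k^R$ be those of rank at most $\ell_k$. The last two sets are nested, so $|O_k^R\triangle O_k^V|=\big||O_k^V|-\ell_k\big|$. Consequently

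$$|O_k^R\triangle O_k^*|\le2|O_k^V\triangle O_k^*|+\big||O_k^*|-\ell_k\big|.$$

Here $|O_k^*|\sim\mathrm{Bin}(m_k,1-\alpha)$. The threshold $\ell_k$ is independent of it, has the same mean, and has variance at most $1/4$. The last term thus has mean at most $\sqrt{m_k}$.

By exchangeability, the left side of (4) equals $N^{-1}\sum_k\mathbb E|O_k^R\triangle O_k^*|$. By (11) and the bounds above, this is at most

$$2\Big\{\sqrt{\mathcal K(\theta)/2}+2\sqrt{2\mathcal K(\theta)+\Lambda}+\mathcal K(\theta)\Big\}+N^{-1}\sum_k\sqrt{m_k}.$$

Now (4) follows from $5\sqrt2+2<10$ and $\sum_k\sqrt{m_k}\le\sqrt{|\mathcal A|N}$. ∎

#### A.1.4 Proof of Theorem 2.5

Fix $q\in\mathcal G$ and condition on all covariates, with $X_{n+1}=x$. Realize the algorithm with independent uniform variables as follows:

- Item $i\le n_0$ enters if $\xi_i\le u(X_i,S_i)$.
- At the visit to $i$, item $(j,s)$ is marked if $\xi_{ij}\le v(X_i,s)$.
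- The member $(j,s)$ of $A_i$ with the smallest priority $\zeta_{ij}$ is deleted.

The *decision* is the indicator that the test rank is at most $\ell$.

**Part 1: stability.** Consider two runs with the same auxiliary randomness whose scores differ only at index $j$. We claim that their reservoirs always satisfy $|\mathcal R\setminus\mathcal R'|\le1$ and $|\mathcal R'\setminus\mathcal R|\le1$.

If $j\le n_0$, this holds after Step 1. Otherwise the runs agree until the visit to $j$. At that visit they mark the same items and delete the same label, so the claim holds after it.

At each subsequent visit both runs insert the same item. If they also delete the same item, the set differences do not change. Suppose they delete distinct items $o$ and $o'$, and by symmetry that the priority of $o$ is at most that of $o'$. Then $o$ is absent from the second reservoir, since otherwise it would belong to $A_i'$ and be deleted there. So $\mathcal R\setminus\mathcal R'$ loses $o$ and gains at most $o'$, while $\mathcal R'\setminus\mathcal R$ gains nothing. This proves the claim.

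Now change at most $t$ scores, one at a time. For each visited $i$ whose score is unchanged, $|A_i\setminus A_i'|\le t$ and $|A_i'\setminus A_i|\le t$. For an item $(j,s)$, put $\psi(j,s)=\mathbb 1(s<S_i)-V_i'\in[-V_i',1-V_i']$. Then

$$|A_i|(V_i-V_i')=\sum_{A_i\setminus A_i'}\psi-\sum_{A_i'\setminus A_i}\psi,\qquad\text{so}\qquad|V_i-V_i'|\le\frac t{|A_i|}.\tag{12}$$

**Part 2: under the model, the decision is hard to reverse.** Run the algorithm on independent scores $S_i^*\sim q(\cdot\mid X_i)$. Let $\Gamma\in\{1,2,\dots,\infty\}$ be the least number of $S_1^*,\dots,S_n^*$ that must be changed to reverse the decision, with everything else fixed. (The event $\{\Gamma\le t\}$ is a projection of a Borel set, so it is measurable after completion.) With $\mu=n_0/\kappa^2$, we show that

$$\mathbb P(\Gamma\le t)\le50t/\mu\qquad\text{for all integers }t\ge0.\tag{13}$$

The case $t=0$ is trivial, so let $t\ge1$. Since $u,v\ge1/\kappa$ and the reservoir size is constant, $|A_i|-1$ stochastically dominates $\mathrm{Bin}(n_0,\kappa^{-2})$. Call $i$ *thin* if $|A_i|<\mu/2$. By Chernoff's bound this has probability at most $e^{-\mu/8}\le3/\mu$. By Markov's inequality, more than $n_1/\mu$ indices are thin with probability at most $\mu e^{-\mu/8}\le35/\mu$.

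Put $J=t+\lfloor n_1/\mu\rfloor$. By (12), the following holds outside an event of probability at most $38/\mu$: any change of at most $t$ calibration scores moves the test pivot, and all but $J$ of the other pivots, by at most $2t/\mu$.

Let $W_1\le\dots\le W_{n_1-1}$ be the other pivots in increasing order. Set $W_j=0$ for $j\le0$ and $W_j=1$ for $j\ge n_1$. Outside the exceptional event, the decision cannot be reversed in either of two cases:

- If $V_{n+1}<W_{\ell-J}-4t/\mu$, at least $n_1-\ell$ pivots stay strictly above the test pivot.
- If $V_{n+1}>W_{\ell+J}+4t/\mu$, at least $\ell$ pivots stay strictly below it.

By Lemma 2.3, $V_{n+1}$ is uniform and independent of $\ell$ and the $W_j$. Also $\mathbb E(W_{\ell+J}-W_{\ell-J})\le2J/n_1$. Since $n_1\ge\mu$, the probability that neither case occurs is at most $2J/n_1+8t/\mu\le12t/\mu$. This proves (13).

**Part 3: proof of (5).** Couple each true score $S_i$ with $S_i^*$, independently over $i$, so that $\mathbb P(S_i\ne S_i^*)=\delta_1(X_i;q)$. Put

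$$D=\#\{i\le n:S_i\ne S_i^*\},\qquad\epsilon=\sum_{i\le n}\delta_1(X_i;q).$$

The two runs reach the same decision unless $S_{n+1}\ne S_{n+1}^*$ or $\Gamma\le D$.

The variables $\Gamma$ and $D$ are dependent, so we resample. For $I\subseteq[n]$ with $|I|=t$, let $\Gamma_I$ be the value of $\Gamma$ after $(S_i^*)_{i\in I}$ is replaced by an independent copy. Then $\Gamma_I$ has the law of $\Gamma$ and is independent of $(S_i,S_i^*)_{i\in I}$. Moreover $\Gamma_I\le\Gamma+t$: undoing the replacement either reverses the decision already, or can be followed by $\Gamma$ changes that do. A union bound over $I$ and (13) give

$$\mathbb P(\Gamma\le t\le D)\le\sum_{|I|=t}\mathbb P(\Gamma_I\le2t)\prod_{i\in I}\delta_1(X_i;q)\le\frac{100t}\mu\cdot\frac{\epsilon^t}{t!}.$$

For integers $t>6\epsilon$ we have $t\epsilon^t/t!\le t(e\epsilon/t)^t\le e\epsilon\,2^{1-t}$. Therefore

$$\mathbb P(\Gamma\le D)\le\mathbb P(\Gamma\le\lfloor6\epsilon\rfloor)+\sum_{t>6\epsilon}\mathbb P(\Gamma\le t\le D)\le\frac{(300+200e)\,\epsilon}\mu.$$

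Average over $X_1,\dots,X_n$ and use $n\le3n_0$. The right side becomes at most $C\kappa^2\,\mathbb E\delta_1(X;q)$. By Lemma 2.3, the run on $S^*$ has conditional miscoverage exactly $\alpha$. Taking the infimum over $q$ proves (5).

**Part 4: proof of (6).** Let $z$ be the $(1-\alpha)$-quantile of $q(\cdot\mid x)$. In the run on $S^*$, the decision equals $\mathbb 1(V_{n+1}\le W_\ell)$ almost surely. By the mean and variance of uniform order statistics, it differs from $\mathbb 1(V_{n+1}\le1-\alpha)$ with probability

$$\mathbb E|W_\ell-(1-\alpha)|\le2/\sqrt{n_1}.$$

Let $\widehat p$ be the fraction of scores in $A_{n+1}$ that are at most $z$. Almost surely, $S_{n+1}^*\le z$ if and only if $V_{n+1}\le\widehat p$. By Section A.1.2, these scores are i.i.d. from $q(\cdot\mid x)$ given their number, and $V_{n+1}$ is uniform given their unordered values. So $\mathbb 1(V_{n+1}\le1-\alpha)$ differs from $\mathbb 1(S_{n+1}^*\le z)$ with probability

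$$\mathbb E|\widehat p-(1-\alpha)|\le\tfrac12\big(\mathbb E|A_{n+1}|^{-1}\big)^{1/2}\le\tfrac12\mu^{-1/2}.$$

Finally, $\mathbb 1(S_{n+1}\le z)$ differs from the oracle decision with probability $|F(z\mid x)-(1-\alpha)|\le\delta_1(x;q)$. Adding these three bounds to the probability of the exceptional event in Part 3 proves (6). ∎

#### A.1.5 Proof of Proposition 2.6

(a) Let $\eta_n\to0$ be the value of $\mathbb P(Y\in\widehat C_n\triangle C^*)$ under $g$. The corresponding conditional probability given $X=x$ is at most $\eta_n$ on a set of positive measure. Choose a subset $B_n$ of it with $0<\mathbb P(X\in B_n)\le n^{-2}$.

Let $F(\cdot\mid x)$ be uniform on $(1-\alpha,1]$ for $x\in B_n$, and equal to $g$ elsewhere. Then $\mathcal K\le\mathbb P(X\in B_n)\log(1/\alpha)$. The law of the calibration sample changes by at most $1/n$ in total variation, so coverage on $B_n$ is at most $1/n+\eta_n/\alpha$. Hence $\mathrm{kl}(\mathrm{mis}(x)\|\alpha)\to\log(1/\alpha)$ uniformly on $B_n$, which forces $c'\ge1$.

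(b) We use Assouad's argument. Let $X$ be uniform on $[p]$, let $g$ be uniform on $[0,1]$, and take the features $\mathbb 1(x=j,\ s\le1-\alpha)$, $j\in[p]$. Put $\varepsilon=\alpha(1-\alpha)\sqrt{p/n}/4$. For each $\sigma\in\{\pm1\}^p$, the model contains a law that gives $[0,1-\alpha]$ mass $1-\alpha+\sigma_j\varepsilon$ at $x=j$.

On $I=(1-\alpha-\varepsilon/2,1-\alpha]$ the density is at least $1/2$. This interval lies inside $C^*(j)$ if $\sigma_j=-1$ and outside it if $\sigma_j=1$. The divergence between the sample laws for two sign vectors differing only at $j$ is at most

$$\frac np\cdot\frac{16\varepsilon^2}{\alpha(1-\alpha)}\le\frac14,$$

so their total variation distance is below $1/2$. For uniform $\sigma$ and each $y\in I$, the method thus disagrees with the oracle about $y$ at $x=j$ with probability at least $1/4$. Integrating over $I$ gives average risk at least $\varepsilon/16$.

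(c) Let $x\in\{0,1\}$. On the intervals $[0,1]$ and $(1,2]$, let $g(\cdot\mid1)$ take the values $(\kappa,1)/(1+\kappa)$ and $g(\cdot\mid0)$ the values $(1,\kappa)/(1+\kappa)$. Let $q\in\mathcal G$ correspond to $b=((1-\alpha)/\kappa,\alpha)$. Then

$$q([0,1]\mid1)=1-\alpha,\qquad q([0,1]\mid0)=\frac{1-\alpha}{1-\alpha+\alpha\kappa^2}.$$

Let $q'\in\mathcal G$ correspond to $b=(0,1)$, so that $q'$ is uniform on $(1,2]$ for both $x$.

Take $\mathbb P(X=1)=n^{-2}$, $F(\cdot\mid0)=q(\cdot\mid0)$ and $F(\cdot\mid1)=q'(\cdot\mid1)$. The calibration sample has law within $1/n$ of its law under $q$. As in (a), consistency under $q$ forces $\mathrm{mis}(1)\to1$. The assumed bound at $x=1$, evaluated at $q'$, gives $1-\alpha\le c'\,q([0,1]\mid0)$. Thus $c'\ge\alpha\kappa^2$. ∎

#### A.1.6 Proofs of Corollaries 3.1 and 3.2

For a density $f$ and a positive function $w$, write $f^w=wf/\int wf$.

**Lemma A.1.** *Let $f$ and $q$ be densities.*

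*(a) If $0<w\le L$ and $\int wf=1$, then $\mathrm{KL}(f^w\|q^w)\le L\,\mathrm{KL}(f\|q)$ and $d_{\rm TV}(f^w,q^w)\le L\,d_{\rm TV}(f,q)$.*

*(b) If $|\log w|\le\eta$, then $\mathrm{KL}(f\|q^w)^{1/2}\le\mathrm{KL}(f\|q)^{1/2}+\eta/\sqrt2$.*

*Proof.* (a) Put $z=\int wq$. Since $\log z\le z-1$,

$$\mathrm{KL}(f^w\|q^w)=\int wf\log\frac fq+\log z\le\int w\Big(f\log\frac fq-f+q\Big)\le L\,\mathrm{KL}(f\|q),$$

because the bracket is nonnegative. For total variation,

$$\int w\min(f,q)=1-\int w(f-q)_+=z-\int w(q-f)_+\ge\max(1,z)-L\,d_{\rm TV}(f,q).$$

Now use $\min(f^w,q^w)\ge w\min(f,q)/\max(1,z)$.

(b) Write $h=\log w$ and $D=\mathrm{KL}(f\|q)$. Hoeffding's lemma and Pinsker's inequality give

$$\mathrm{KL}(f\|q^w)=D-\mathbb E_fh+\log\mathbb E_qe^h\le D+(\mathbb E_qh-\mathbb E_fh)+\frac{\eta^2}2\le D+\eta\sqrt{2D}+\frac{\eta^2}2.$$

The right side equals $(\sqrt D+\eta/\sqrt2)^2$. ∎

*Proof of Corollary 3.1.* Let $q^\circ(s\mid x)\propto\widehat f_{\rm mix}(s\mid x)r(s\mid x)$. By Lemma A.1(a), at each $x$ we have $\mathrm{KL}(f\|q^\circ)\le L(x)\mathrm{KL}_{\rm mix}(x)$ and $\delta_1(x;q^\circ)\le L(x)\delta_{\rm mix}(x)$.

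In case (a), $q_\theta=(q^\circ)^w$ with $|\log w|\le\eta$. Apply Lemma A.1(b), Minkowski's inequality, and (3) with $c\le2$. In case (b), $q^\circ\in\mathcal G$, so (5) applies. ∎

*Proof of Corollary 3.2.* Divide $[0,1]^{d+1}$ into $p_0$ equal cubes. For each cube, take the monomials of degree less than $\beta$ centred at its lower corner, set to zero outside the cube. Multiply them by $B_0=\lceil N^\beta\rceil$ and round down. These are the $O(p_0)$ shared features.

The Taylor coefficients of $h$ are bounded, and only $O(1)$ features are nonzero at any point. Some linear combination is therefore uniformly within $O(p_0^{-\beta/(d+1)}+1/B_0)=O(p_0^{-\beta/(d+1)})$ of $h$. Build each agent's private features in the same way from $p_1$, $\gamma$ and $B_1=\lceil m^\gamma\rceil$.

Lemma A.1(b) with $q=f$ gives $\sqrt{\mathcal K}=O(\eta)$. Counting the values of each coordinate of $T_N$ gives

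$$\log|\mathcal T|=O\big(p_0\log(NB_0+1)+|\mathcal A|\,p_1\log(mB_1+1)\big).$$

Since $N=|\mathcal A|m$, both claims follow from Theorem 2.4. ∎

### A.2 Limitations

As in [1], $\mathrm{mis}(x)$ averages over the calibration sample. Coverage for a realized sample is controlled by (4) and (6), which do contain sampling terms.

Theorem 2.4 averages over covariates and participating agents. Theorem 2.5 is pointwise, but it carries the factor $\kappa^2$ and a large, unoptimized constant. It is therefore not smaller than the plug-in bounds in every instance, and Proposition 2.6(c) shows that this factor is the price of adapting to $\mathcal G$.

Both sets are randomized and need not be sublevel sets of the score. The tables $w_t$ can have size exponential in the number of features, and we make no formal privacy claim for them. We report no experiments.
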